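# Motion Planning in 3D for a Dubins Vehicle: When Does the Shortest Path Stay on a Sphere?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle with bounded pitch and yaw rates moves on a sphere while it holds one rate at its limit. Shortest paths confined to such a sphere have been proposed as building blocks for 3D planning. We ask which of them remain shortest when the vehicle may leave the sphere. Scale the sphere to unit radius, let $r\in(0,1)$ be the minimum turning radius, and write $C$ for a turn of radius $r$ and $G$ for a great circular arc. We show that a spherical portion of a shortest 3D path has at most four segments for every $r$, although the number needed on the sphere alone is unbounded as $r\to1$. The portion is of type $CGC$, $CCC$ or $CCCC$, possibly degenerate. The first two types occur for every $r$, and the third occurs exactly when $r>1/2$ and $r\ne1/\sqrt2$. The spherical candidates $CC_\pi C$ and $CCCCC$ are never shortest in 3D. Between two configurations on the same sphere, no path of length at most $\pi r$ leaves the sphere, and this threshold is sharp for every $r$. For $r>1/\sqrt2$, leaving the sphere shortens certain U-turns by a factor that tends to $3$. For no $r$ does the factor exceed $2\pi$.

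## I. Introduction

Fixed-wing aircraft and many underwater vehicles can neither stop nor turn on the spot, so their paths must respect curvature bounds. In the plane, Dubins [1] proved that a shortest such path between two configurations is of type $CSC$ or $CCC$, or a degenerate form of these. Here $C=L,R$ is a left or right turn of minimum radius and $S$ is a straight segment. Planning then reduces to comparing a few explicit paths. We review the extensions to space and to the sphere, and then study how they are related.

### A. Planning in 3D

Sussmann [2] classified shortest space curves with bounded curvature and prescribed end positions and tangents. Wang and Balkcom [3] gave necessary conditions and a numerical method for rigid bodies with finitely many controls. Kumar, Darbha, Manyam and Casbeer [4] introduced the model studied here. It prescribes the full orientation through a Bishop frame [5] and bounds the pitch and yaw rates separately. Saturating either rate confines the vehicle to a sphere. In [6], the same authors build feasible 3D paths from shortest paths on these spheres and on connecting surfaces, without claiming global optimality.

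### B. Planning on a sphere

On the unit sphere, the candidates are $CGC$ and $CCC$ for $r=1/\sqrt2$ [7] and for $r\le1/2$ [4], [8]. Closed forms for these two types are given in [9]. The analysis in [4] reaches $r\le\sqrt3/2$ and adds the candidates $CCCC$, $CC_\pi C$ and $CCCCC$, where a subscript is an arc angle. After a change of time, the problem is the one on $SO(3)$ studied by Boscain and Chitour [10]. Their theorem shows that the maximal number of segments tends to infinity as $r\to1$. A spherical vehicle that may also reverse is treated in [11].

### C. Connection between the two problems

The spherical problem is motivated in [4] by a one-way implication: a spherical portion of a shortest 3D path must be shortest on its sphere. To our knowledge, the converse has not been examined. It determines how much of the growing list of spherical candidates matters in 3D. The contributions of this article are as follows.

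- We determine, for every $r\in(0,1)$, which spherical path types occur in shortest 3D paths (Theorem 12 and Table I). At most four segments occur, and $CC_\pi C$ never does.
- We show that $\pi r$ is the exact length up to which a path between two configurations on the same sphere must stay on it. For every $r$, there are U-turns just beyond this length whose shortest paths all leave the sphere (Theorem 17).
- We show that staying on the sphere costs a factor of at most $2\pi$. For each $r>1/\sqrt2$, the factor comes arbitrarily close to $3$ (Theorem 17).

**Table I.** Spherical path types. Degenerate paths are understood, and intermediate turns exceed $\pi$ unless marked.

| $r$ | Candidates on the sphere [4], [7], [8], [10] | Types that occur in 3D |
|---|---|---|
| $(0,\frac12]$ | $CGC,\ CCC$ | $CGC,\ CCC$ |
| $(\frac12,\frac1{\sqrt2})$ | $CGC,\ CCC,\ CCCC$ | $CGC,\ CCC,\ CCCC$ |
| $\frac1{\sqrt2}$ | $CGC,\ CCC$ | $CGC,\ CCC$ |
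| $(\frac1{\sqrt2},\frac{\sqrt3}2]$ | $CGC,\ CCC,\ CC_\pi C,\ CCCC,\ CCCCC$ | $CGC,\ CCC,\ CCCC$ |
| $(\frac{\sqrt3}2,1)$ | unboundedly many turns as $r\to1$ | $CGC,\ CCC,\ CCCC$ |

*Remark 1.* A type "occurs" if some nondegenerate path of that type is shortest in 3D. The bound of four applies to each spherical portion. It does not limit the number of such portions in a 3D path.

*Paper organization.* Section II sets up the problem and the necessary conditions. Section III reduces the comparison of symmetric paths to a system with fewer variables. Section IV eliminates candidates, and Section V shows that the remaining ones occur. Section VI treats the cost of staying on the sphere, and Section VII concludes.

## II. Problem Formulation and Hamiltonian Construction

A configuration is a position $X$ and an orthonormal frame $T,Y,U=T\times Y$. In arc length $s$, the model of [4] is
$$X'=T,\quad T'=k_1Y+k_2U,\quad Y'=-k_1T,\quad U'=-k_2T,$$
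with measurable controls $|k_1|\le M_1$ and $|k_2|\le M_2$, where $M_1,M_2>0$. The yaw spheres have centers $X\pm Y/M_1$, and the pitch spheres have centers $X\pm U/M_2$. Relabeling the frame by a quarter turn about $T$ permutes the four spheres. It therefore suffices to scale $M_2$ to $1$ and study the unit sphere centered at $O=X-U$. Put
$$r=(1+M_1^2)^{-1/2}=\sin\rho,\qquad c=rM_1=\cos\rho,\qquad g=r^2-c^2,$$
with $0<\rho<\pi/2$. Using the time $t=s/r$ and the controls $u=k_1/M_1$, $v=-k_2$ in $[-1,1]$, we obtain
$$\dot X=rT,\quad \dot T=cuY-rvU,\quad \dot Y=-cuT,\quad \dot U=rvT.\tag{1}$$
The frame has angular velocity $\omega=cuU+rvY$, and $|\dot T|\le1$. The *duration* of a path is its length divided by $r$. The center $O$ and the *axes* $a_L=cU+rY$, $a_R=cU-rY$ satisfy
$$\dot O=r(1-v)T,\quad \dot a_L=rc(v-u)T,\quad \dot a_R=rc(v+u)T.\tag{2}$$

A path is *spherical* if $O$ is constant, that is, if $v=1$ almost everywhere. Its ends are *cospherical* if they have the same $O$. On $[0,\tau]$, this means
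$$\int_0^\tau(1-v)T\,dt=0.\tag{3}$$
We call a path *optimal* if it is shortest among all solutions of (1) with the same ends. A spherical path is *sphere-optimal* if it is shortest among spherical paths. The frame equations in (1) are those of the reversing vehicle of [11], with speed $v$. The constraint (3) is what distinguishes the present problem from that one.

On a spherical path we take $O=0$, so that $X=U$. The controls $u=1,-1,0$ give the segments $L,R,G$. A turn of angle $\alpha$ has duration $\alpha$, and $G_\sigma$ has duration $\sigma/r$. A path is *nondegenerate* if all its listed segments have positive length. Reflection exchanges $L$ and $R$.

On a left turn $\omega=a_L$, and on a right turn $\omega=-a_R$. On either turn, $n=\omega\times T=cuY-rU$ satisfies
$$\dot T=n,\quad \dot n=-T,\quad U=cu\,\omega-rn,\quad Y=r\omega+cu\,n.\tag{4}$$
We use two elementary consequences of the definitions.

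- **(F1)** $G_\sigma$ moves each axis by a chord of length $2c\sin(\sigma/2)$, in the direction of the tangent at its midpoint. A turn of angle $\theta$ fixes its own axis and moves the other by a chord of length $4rc\sin(\theta/2)$.
- **(F2)** On an $LG_\sigma R$ path, possibly degenerate, $a_L(0)\cdot a_R(\tau)=c^2\cos\sigma-r^2\le\cos2\rho$. Equivalently, $|a_L(0)-a_R(\tau)|\ge2r$. The same holds for $RGL$ with the axes exchanged.

The following result is known for all $r$; see [10, Props. 1 and 4–7] and [4, Secs. IV–V].

**Proposition 1.** *Any two cospherical configurations are joined by a sphere-optimal path. Every such path is a possibly degenerate $CGC$ path, or an alternating sequence of turns whose intermediate turns have a common angle $\theta\in[\pi,2\pi)$. All its arc angles are less than $2\pi$.*

For such an angle $\theta$, we write throughout
$$\theta=\pi+\beta,\qquad m=\sin\tfrac\theta2,\qquad q=\sin\tfrac\beta2,\qquad \kappa=4r^2m^2-1.$$

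We also use the standard compactness property of control-affine systems [13]. Paths of bounded duration from a fixed configuration have a subsequence that converges uniformly, with weakly convergent controls. If the limit controls take only the values $\pm1$, the controls converge in $L^1$. In particular, optimal paths between cospherical configurations exist.

**Lemma 2.** *If a spherical path is optimal, there are constant vectors $\mu,p$, not both zero, and a number $\lambda\ge0$ such that $\varphi=\mu\cdot U$ satisfies*
$$u\varphi=|\varphi|,\qquad c|\varphi|+r\,\mu\cdot Y=\lambda,\qquad \mu\cdot Y+p\cdot T\ge0.\tag{5}$$
*The function $\varphi$ is $C^1$ and vanishes at junctions of turns. On every turn, $\psi=u\varphi$ solves $\ddot\psi+\psi=c\lambda$.*

*Proof.* Apply Pontryagin's maximum principle [13] with $O$ and the frame as the state. The Hamiltonian is
$$H=\mu\cdot\omega-r(1-v)\,p\cdot T=cu\,\varphi+rv(\mu\cdot Y+p\cdot T)-r\,p\cdot T.$$
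Here $p$ is constant, $\dot\mu=r(1-v)\,T\times p$, and $H\equiv\lambda\ge0$. On a spherical path $\mu$ is constant, and maximizing $H$ gives (5). Finally, $\dot\varphi=r\mu\cdot T$, and on a turn $\ddot\varphi=cu\,\mu\cdot\omega-\varphi=cu\lambda-\varphi$. ∎

The last inequality in (5) has no counterpart in the spherical problem. It yields the following test.

**Lemma 3.** *Let a nondegenerate $C_\alpha C_\theta C_\gamma$ path with $\theta\in(\pi,2\pi)$ be optimal. Let $\vartheta(t)$ be the time from $t$ to the nearest junction, and put*
$$\Psi(\vartheta)=r^2+c^2\cos\vartheta-c^2\frac mq\sin\vartheta.$$
*If $\sum_iw_iT(t_i)=0$ with all $w_i\ge0$, then $\sum_iw_i\Psi(\vartheta(t_i))\ge0$.*

*Proof.* On the middle turn, $\psi$ vanishes at both ends. Hence
$$\psi=c\lambda\Big(1-\cos\vartheta+\frac mq\sin\vartheta\Big).\tag{6}$$
Since $\varphi$ is $C^1$ and $u$ changes sign at the junctions, (6) also holds on the end turns. Thus $r\mu\cdot Y=\lambda\Psi$. If $\lambda>0$, the claim follows by summing the last inequality in (5) with weights $w_i$.

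Suppose $\lambda=0$. Then $\mu$ is orthogonal to $U$, $T$ and $Y$, so $\mu=0$ and $p\cdot T\ge0$. Take the middle turn to be $L$. There $p\cdot T$ is a sinusoid of mean zero that is nonnegative for a time longer than $\pi$. It therefore vanishes, and $p$ is a multiple of the axis $a_L$ of that turn. At both junctions, the derivative of $a_L\cdot T$ on the side of the right turn is $-2rc$. So $a_L\cdot T$ has opposite signs just before and just after the middle turn. Hence $p=0$, a contradiction. ∎

## III. Characterization of Symmetric Paths

To construct shortcuts, we use a mirror symmetry. Fix a plane $\Pi$ through the origin, with unit normal $e$ and reflection $\Sigma$. Define the *reduced state*
$$x=e\cdot T,\quad y=-\frac{e\cdot Y}c,\quad z=\frac{e\cdot U}r,\quad h=\frac{e\cdot X}r.$$
By (1),
$$\dot h=x,\quad \dot y=ux,\quad \dot z=vx,\quad x^2+c^2y^2+r^2z^2=1,\tag{7}$$
and $\dot x=-k$, where $k=c^2uy+r^2vz$.

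Thus $(y,z)$ moves in the ellipse $\mathcal E=\{c^2y^2+r^2z^2\le1\}$, with velocity $(u,v)$ relative to $h$. The variable $x$ vanishes exactly on $\partial\mathcal E$. If $u,v\in\{\pm1\}$ are constant, then $\dot k=x$. In that case, while $x\ne0$, *the elapsed time equals the increase of $\arctan(k/x)$*.

A *half-path* is a path that starts in $\Pi$ with $T=\pm e$, that is, from the reduced state $(\pm1,0,0,0)$. Its *double* is obtained by assigning to time $-t$ the configuration $(\Sigma X,-\Sigma T,\Sigma Y,\Sigma U)(t)$. The double solves (1) with even controls.

**Lemma 4.** *If two half-paths end at the same reduced state, then, after a rigid motion of one of them, their doubles have the same ends.*

*Proof.* The final frames differ by a rotation about $e$, and the final positions have the same height above $\Pi$. A rotation about $e$ and a translation along $\Pi$ therefore match the final configurations. These motions commute with $\Sigma$, so they also match the initial configurations of the doubles. ∎

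The path $R_\alpha L_\theta R_\alpha$ is the double of $L_{\theta/2}R_\alpha$. Starting from $(1,0,0,0)$, the left turn gives $x=\cos t$ and $y=z=h=\sin t$, and it ends at $(-q,m,m,m)$. After a further time $t$ on the right turn,
$$\begin{aligned}&y=m+\xi,\qquad z=h=m-\xi,\\&\xi=gm(1-\cos t)+q\sin t,\qquad x=-gm\sin t-q\cos t.\end{aligned}\tag{8}$$

## IV. Candidates That Are Not Optimal in 3D

We treat the sequences of turns in Proposition 1 according to the intermediate angle. We claim that

- a nondegenerate $CC_\pi C$ path is never optimal (Lemma 5);
- a $C_\theta C_\theta C_\theta$ path with $\theta>\pi$ is never optimal (Lemma 6).

Lemma 7 then describes paths with four turns.

### A. Case 1: $\theta=\pi$

**Lemma 5.** *For every $r$, a nondegenerate $CC_\pi C$ path is not optimal.*

*Proof.* It suffices to treat $R_\delta L_\pi R_\delta$ for small $\delta>0$.

Let $g\le0$. This case is in [4], and we give a short proof. By (8), the half-path has duration $\pi/2+\delta$ and ends with $\xi=g(1-\cos\delta)\le0$ and $x\ge0$. Start instead with $x=1$ and follow $G$ until $z=h=-2\xi$, which takes time $O(\delta^2)$. Then turn left until $y=1+\xi$. This turn starts with $k\ge0$, so it takes time at most $\pi/2$. The same reduced state is reached sooner, and Lemma 4 applies.

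Let $g>0$, and suppose the path is optimal. In Lemma 2, $\psi$ vanishes at two times $\pi$ apart, which forces $\lambda=0$. Then (5) gives
$$p\cdot T\ge c|\varphi|/r\ge0.$$
The tangents at the two junctions are opposite, so $p\cdot T$ has a zero minimum at both.

On the left turn, let $n_1$ be the value of $n$ at the first junction. Its value at the second is $-n_1$. Put $P=p\cdot n_1$ and $Q=2rc\,p\cdot a_L$. At either junction, $\dot T$ on the side of the right turn equals $-cY-rU=gn-2rc\,a_L$, where $n$ refers to the left turn. The one-sided derivatives of $p\cdot T$ therefore give
$$P\ge0,\qquad gP-Q\le0,\qquad -gP-Q\ge0.$$
Hence $P=Q=0$, and so $p=0$. It follows that $\varphi\equiv0$, and then $\mu=0$. This contradicts Lemma 2. ∎

### B. Case 2: $\theta>\pi$

**Lemma 6.** *For every $r$ and every $\theta\in(\pi,2\pi)$, a $C_\theta C_\theta C_\theta$ path is not optimal.*

*Proof.* Suppose $R_\theta L_\theta R_\theta$ is optimal. Its half-path has duration $3\theta/2$. By (8), it ends with
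$$\xi=m(\kappa-1),\qquad x=\kappa q.\tag{9}$$
From now on, $\xi$ denotes this final value. We reach the same reduced state sooner in each of three subcases, which contradicts Lemma 4.

*Case 2.1: $\xi\le0$.* The function $\xi(t)$ in (8) is initially positive, so it returns to zero at some time $t\le\theta$. At its first return, the reduced state is $(q,m,m,m)$. The initial left turn already passes through this state, at time $\pi-\theta/2$. The part between the two visits can be cut out.

In the other two subcases $\kappa>1$. Hence $g>0$ and the final value of $x$ is positive.

*Case 2.2: $0<\xi\le1$.* Start with $x=-1$ and turn right for time $\pi-\arcsin\xi$. The reduced state is then $(\sqrt{1-\xi^2},\xi,-\xi,-\xi)$. Turn left until $h$ has increased by $m$. By convexity of $\mathcal E$, we have $x>0$ after the start of this turn, and the required state is reached.

The left turn starts with $k=-g\xi$, so $\arctan(k/x)\ge-\arcsin\xi$ there. It therefore lasts less than $\pi/2+\arcsin\xi$. The total duration is less than $3\pi/2<3\theta/2$.

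*Case 2.3: $\xi>1$.* Here the shortcut leaves the sphere. We first show that $\beta$ cannot be too small. Let $T_-,T_0,T_+$ be the tangents at the midpoints of the three turns. Mirror symmetry and (8) at $t=\theta/2$ give
$$T_-+T_++(\kappa-1)T_0=0.$$
Lemma 3 yields $\Psi(\theta/2)=r^2-c^2/q\ge0$. Hence
$$\beta>2q\ge2M_1^2.\tag{10}$$

By (9), $1<\xi<4r^2-2=2-4c^2$ and $m>1/2$. In particular $c<1/2$. Define
$$\zeta=\frac{\sqrt{1-c^2\xi^2}}r<1,\qquad f=\xi-\zeta,\qquad \eta=\frac{\xi+\zeta}2.$$
The identities
$$\begin{aligned}r^2\zeta^2-r^2(\xi-1)^2&=c^2+\xi(2r^2-\xi)>0,\\ r^2\zeta^2-r^2(2-\xi)^2&=(\xi-1)(4r^2-1-\xi)>0\end{aligned}$$
show that $0<f<1$ and $1<\eta<\xi$. Start with $x=-1$ and use the following four phases.

| Phase | $(u,v)$ | Sign of $x$ | Final $(y,z)$ | Final $h$ |
|---|---|---|---|---|
| 1 | $(-1,0)$ | $-$ | $(f,0)$ | $-f$ |
| 2 | $(-1,1)$ | $-$ | $(\xi,-\zeta)$ | $-\xi$ |
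| 3 | $(1,1)$ | $+$ | $(m+\eta,m-\eta)$ | $m-\xi-f/2$ |
| 4 | $(1,-1)$ | $+$ | $(m+\xi,m-\xi)$ | $m-\xi$ |

The point $(\xi,-\zeta)$ lies on $\partial\mathcal E$. The other three points are interior. For the third, this holds because it lies between $(m,m)$ and the fourth. Phase 3 increases $h$ by $m-f/2>0$ and is directed into $\mathcal E$. So the table describes a solution of (7), with $x$ changing sign between phases 2 and 3.

Appendix A shows that this half-path has duration at most $3\pi/2-3\beta/2+6M_1^2$. By (10), this is less than $3\pi/2+3\beta/2=3\theta/2$. ∎

*Remark 2.* The shortcuts in Cases 2.1 and 2.2 are spherical, and Case 2.3 requires $r>\sqrt3/2$. So for $r\le\sqrt3/2$, five turns with $\theta>\pi$ are not even sphere-optimal, as the simulations in [4] suggested.

### C. Paths with four turns

Part (b) of the next lemma is a second variation in the switching times, a method due to Agrachev and Gamkrelidze [12].

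**Lemma 7.** *Consider $R_\alpha L_\theta R_\theta L_\gamma$ with $\alpha,\gamma\ge0$ and $\theta\in[\pi,2\pi)$. Let $\omega_0,\dots,\omega_3$ be the angular velocities of its turns and $U_1,U_2,U_3$ its junction points.*

*(a) We have $U_1+U_3=(1-\kappa)U_2$ and $\omega_3-\omega_0=-2c\kappa U_2=\kappa(\omega_2-\omega_1)$. The first identity holds for any two consecutive turns of angle $\theta$.*

*(b) Let $\theta>\pi$. The small changes $\delta_0,\dots,\delta_3$ of the four angles that preserve both ends form a curve parametrized by $\delta_0$. This curve does not depend on $\alpha,\gamma$, and along it*
$$\delta_0+\delta_1+\delta_2+\delta_3=2c^2\kappa\,\frac mq\,\delta_0^2+O(\delta_0^3).$$

*Proof.* (a) The half-turn about $U_2$ exchanges $U_1$ and $U_3$, and $U_1\cdot U_2=1-2r^2m^2$. This gives the first identity. The second follows because the successive differences of the $\omega_i$ are $2cU_1,-2cU_2,2cU_3$.

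(b) Let $T_i,Y_i$ be the frame vectors at the junctions, and put
$$\mu=\frac1rY_1+\frac{cm}{rq}T_1.$$
Then $\mu\cdot\omega_0=\mu\cdot\omega_1=1$, and $u\,\mu\cdot U$ is given by (6) with $\lambda=1$ on the second turn. It vanishes at $U_2$, so the same holds on the third turn. Consequently $\mu\cdot\omega_i=1$ for all $i$, and $\mu\cdot T_1=\mu\cdot T_3=cm/(rq)$.

The vectors $\omega_1,\omega_2,\omega_3$ are distinct points of a circle in the plane $\mu\cdot\omega=1$, so they are independent. Identify vectors with infinitesimal rotations. The ends are preserved exactly when
$$e^{\delta_0\omega_0}e^{\delta_1\omega_1}e^{\delta_2\omega_2}e^{\delta_3\omega_3}=I.$$
By the implicit function theorem and (a), the solutions near zero form a curve $\delta=\delta_0(1,-\kappa,\kappa,-1)+O(\delta_0^2)$. Expanding the product to second order gives
$$\sum_i\delta_i\omega_i=-\frac12\sum_{i<j}\delta_i\delta_j\,\omega_i\times\omega_j+O(\delta_0^3)=\frac\kappa2\,\delta_0^2(\omega_0\times\omega_1+\omega_2\times\omega_3)+O(\delta_0^3).$$
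The two cross products on the right are $2rcT_1$ and $2rcT_3$. Take the inner product with $\mu$. ∎

## V. Candidates That Are Optimal in 3D

To show that a type occurs, we must rule out all competitors in space. The first lemma uses the classical comparison of tangents for curves of bounded curvature, as in Schur's theorem [14].

**Lemma 8.** *Every path of duration $\tau\le\pi$ with cospherical ends is spherical.*

*Proof.* Since $|\dot T|\le1$, we have $T(t)\cdot T(\tau/2)\ge\cos(t-\tau/2)>0$ for $0<t<\tau$. The inner product of (3) with $T(\tau/2)$ forces $v=1$ almost everywhere. ∎

Paths with intermediate turns are too long for Lemma 8. We obtain them by perturbing a pair of turns, using the next two lemmas. They are proved in Appendices B and C.

**Lemma 9.** *Let $\gamma_0=\pi/2$, or let $\gamma_0=\pi$ and $r\ne1/\sqrt2$. For all $(\alpha,\gamma)$ close enough to $(\pi,\gamma_0)$, the path $L_\alpha R_\gamma$ is the only optimal path between its ends.*

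**Lemma 10.** *Let $\pi<\alpha<2\pi$ and $0<\gamma<2\pi$. Let $\Gamma_j$ be nonspherical paths with cospherical ends. Suppose their durations converge to $\alpha+\gamma$ and their controls converge in $L^1$ to those of $L_\alpha R_\gamma$. Then, for large $j$, a strictly shorter spherical path has the same ends as $\Gamma_j$.*

**Proposition 11.** *For every $r$, there are optimal nondegenerate paths of types $CGC$ and $CCC$. If $r>1/2$ and $r\ne1/\sqrt2$, there is also one of type $CCCC$.*

*Proof.* *Type $CGC$.* Three short turns have independent axes. Hence the frames reached by spherical paths of duration less than $\pi$ form a set of positive measure in $SO(3)$. Paths with at most two segments reach a null set. For any remaining frame in the first set, an optimal path is spherical by Lemma 8 and is too short to have an intermediate turn. By Proposition 1, it is a nondegenerate $CGC$ path.

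*Type $CCC$.* Fix $\alpha\in(\pi,3\pi/2)$ such that Lemma 9 applies with $\gamma=\pi/2$. Let $\Gamma_\varepsilon$ be an optimal path between the ends of $R_\varepsilon L_\alpha R_\gamma$. By compactness and Lemma 9, its controls converge to those of $L_\alpha R_\gamma$ as $\varepsilon\downarrow0$. By Lemma 10, it is spherical for small $\varepsilon$.

If $\Gamma_\varepsilon$ were a possibly degenerate $CGC$ path, this convergence would force the type $LGR$. However, (2) and (4) show that its ends satisfy
$$|a_L(0)-a_R(\tau)|^2=4r^2+8r^2c^2\varepsilon\sin\alpha+O(\varepsilon^2)<4r^2,\tag{11}$$
contrary to (F2). Its duration is less than $2\pi$, so it has at most one intermediate turn. It is therefore a nondegenerate $CCC$ path.

*Type $CCCC$.* Fix $\theta\in(\pi,3\pi/2)$ so close to $\pi$ that $\kappa>0$ and Lemma 9 applies to $L_\theta R_\theta$. Let $\Gamma_\varepsilon$ be optimal between the ends of $R_\varepsilon L_\theta R_\theta L_\varepsilon$. As before, it converges to $L_\theta R_\theta$ and is spherical for small $\varepsilon$. Equation (11) holds with $2\sin\theta$ in place of $\sin\alpha$, so it is not of type $CGC$.

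Intermediate turns have angle at least $\pi$, so only the first and last turns can vanish in the limit. Hence
$$\Gamma_\varepsilon=R_{\varepsilon+\delta_0}L_{\theta+\delta_1}R_{\theta+\delta_2}L_{\varepsilon+\delta_3},\qquad\delta\to0.$$
Optimality gives $\sum\delta_i\le0$. Since $\kappa>0$, Lemma 7(b) forces $\delta=0$. ∎

The results of Sections IV and V combine as follows.

**Theorem 12.** *Let $0<r<1$. Every spherical portion of an optimal 3D path is of type $CGC$, $CC_\theta C$ or $CC_\theta C_\theta C$ with $\pi<\theta<2\pi$, or is a degenerate path of one of these types. The first two types occur for every $r$. The third occurs if and only if $r>1/2$ and $r\ne1/\sqrt2$.*

*Proof.* The portion is itself optimal, hence sphere-optimal, so Proposition 1 applies. Lemma 5 excludes $\theta=\pi$. A path with five or more turns then contains $C_\theta C_\theta C_\theta$, which Lemma 6 excludes. Proposition 11 gives the existence statements.

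The absence of four turns for $r\le1/2$ and for $r=1/\sqrt2$ is due to [8] and [7], respectively, and can be checked directly. For $r\le1/2$ we have $\kappa<0$, so Lemma 7(b) shortens the path. For $r=1/\sqrt2$ the two axes are perpendicular. Then $L_\theta R_\theta$ has the same ends as the shorter path $R_\pi L_{\pi-\beta}R_\beta$. ∎

**Corollary 13.** *Fix an initial configuration and choose a cospherical final configuration uniformly in $SO(3)$. The probability that some optimal path is spherical is at most $16(1-r^2)$.*

*Proof.* By (4), a turn moves $Y$ by at most $2c$, and $G$ leaves it fixed. By Theorem 12, the final $Y$ lies within distance $8c$ of the initial one. This event has probability at most $16c^2$. ∎

## VI. Path Construction and the Cost of Staying on the Sphere

For cospherical ends, let $\ell_3$ be the length of an optimal path and $\ell_S$ that of a sphere-optimal path.

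### A. U-turns narrower than the turning circle

Let $(T_i,Y_i,U_i)$ be the initial frame, with $O=0$, and put $E(\phi)=\cos\phi\,U_i+\sin\phi\,Y_i$. The *U-turn of width $d$* ends at
$$X=U=E(d),\qquad T=-T_i,\qquad Y=-E(d+\pi/2).$$
The axes $(a_L,a_R)$ are $(E(\rho),E(-\rho))$ initially and $(E(d-\rho),E(d+\rho))$ finally. For $d=2\rho$, these are the ends of $L_\pi$. We let $d\uparrow2\rho$.

The two ends are mirror images for the plane with normal $e=E(d/2+\pi/2)$. The final reduced state is $(0,y_d,z_d,z_d)$, where
$$y_d=\frac{\cos(d/2)}c>1,\qquad z_d=\frac{\sin(d/2)}r<1.$$

**Lemma 14.** *For every $r$, the U-turns satisfy $\ell_3\to\pi r$ as $d\uparrow2\rho$.*

*Proof.* Reversing $T$ takes time at least $\pi$. For the upper bound, choose $\varepsilon>0$ small with $y_d(2\cos\varepsilon-1)=z_d$. Start with $x=1$. Apply $(u,v)=(1,z_d/y_d)$ for time $y_d(\pi/2+\varepsilon)$, and then the opposite control for time $y_d\varepsilon$.

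Throughout, $(x,y,z)=(\cos\phi,\,y_d\sin\phi,\,z_d\sin\phi)$, where $\phi$ rises to $\pi/2+\varepsilon$ and returns to $\pi/2$. The final value of $h$ is $y_d(2\cos\varepsilon-1)=z_d$. The double of this half-path performs the U-turn in time $y_d(\pi+4\varepsilon)$, which tends to $\pi$. ∎

**Lemma 15.** *For every $r$ and all $d<2\rho$ close enough to $2\rho$, no optimal U-turn is spherical. As $d\uparrow2\rho$, we have $\ell_S\to2\pi r$ if $r=1/\sqrt2$, and $\ell_S\to3\pi r$ if $r>1/\sqrt2$.*

*Proof.* Put $\delta=2\rho-d$. We examine the types in Proposition 1, passing to convergent subsequences where needed. Write $\alpha,\gamma$ for the first and last angles.

*$LGR$, $RGL$ and all paths with at most two segments.* These are excluded by (F2), since $\cos d>\cos2\rho$.

*$LGL$ and $LRL$.* The axis $a_L$ moves by the chord $2\sin(\delta/2)\to0$. By (F1), the middle arc tends to a full circle, or it is a $G$ arc whose angle tends to zero. In both cases $\alpha+\gamma\to\pi$ modulo $2\pi$. With a full circle, the limiting duration is at least $3\pi$.

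With a short $G$ arc, (F1) shows that its tangent tends to $-E(\rho+\pi/2)$. This is $-n$ at the start of the first turn. Hence $\alpha\to3\pi/2$, and the duration tends to $3\pi$. Such a path exists: choose the $G$ arc to give the required chord, $\alpha$ to give its direction, and $\gamma$ to match the final frame.

*$RG_\sigma R$.* By (F1), $\sin(2\rho-\delta/2)=c\sin(\sigma/2)$, so $\sin(\sigma/2)\to2r$. This is impossible for $r>1/2$. For $r\le1/2$, the limiting duration of the $G$ arc is at least $4>\pi$.

*$RL_\theta R$.* By (F1), $\sin(2\rho-\delta/2)=m\sin2\rho$. This is impossible for small $\delta$ if $r>1/\sqrt2$. Otherwise $\theta\downarrow\pi$. The middle axis is equidistant from the two outer axes, so it lies in the mirror plane. Consecutive axes determine the junctions. The path is therefore symmetric, with $\alpha=\gamma$. Since $x=0$ at its end, (8) gives
$$gm\sin\alpha+q\cos\alpha=0.\tag{12}$$

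For $r=1/\sqrt2$, this forces $\alpha\ge\pi/2$, so the duration exceeds $2\pi$. The choice $\alpha=\pi/2$, $m=(y_d+z_d)/2$, $q=(y_d-z_d)/2$ performs the U-turn, and its duration tends to $2\pi$.

For $r<1/\sqrt2$, suppose such paths are optimal along a sequence $\delta\to0$. Lemma 14 gives $\alpha\to0$. Then (12) gives
$$\Psi(\alpha)\to1-\frac{c^2}{c^2-r^2}<0.$$
The initial and final tangents sum to zero, so this contradicts Lemma 3.

*Four or more turns.* Four turns take time at least $2\pi$, and five take at least $3\pi$. Suppose that four-turn paths have a limiting duration below $3\pi$. By mirror symmetry, we may assume that the limit is $R_\alpha L_\theta R_\theta L_\gamma$, with $\pi\le\theta<3\pi/2$ and the ends of $L_\pi$.

Then $\omega_3-\omega_0=2cU_i$, so Lemma 7(a) gives $U_i=-\kappa U_2$. Since $\kappa>-1$, we get $\kappa=1$. Let $U_0$ be the point an angle $\theta$ before $U_1$ on the first circle. Lemma 7(a) gives $U_0=-U_2=U_i$. Thus $\alpha=\theta$, and the duration is at least $3\pi$, a contradiction.

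Apart from the $RLR$ paths excluded by Lemma 3, every type has limiting duration greater than $\pi$. Lemma 14 now gives the first assertion. The limits of $\ell_S$ follow from the same list. ∎

### B. A bound for arbitrary cospherical ends

**Lemma 16.** *For every $r$ and all cospherical ends, $\ell_S\le2\pi\ell_3$.*

*Proof.* Let an optimal path have duration $\tau$. By Lemma 8, we may assume $\tau>\pi$. Since $|v-u|+|v+u|\le2$, equation (2) shows that one axis, say $a_L$, travels at most $rc\tau$ on the unit sphere.

Divide a shortest arc between its initial and final values into $N=\lceil\tau/4\rceil$ steps of length at most $4rc$. By (F1), a right turn of angle at most $\pi$ moves $a_L$ by any such distance. A preceding left turn selects the direction. One last left turn matches the final frame. The resulting spherical path has duration less than $(3N+2)\pi$.

If $N=1$, this is less than $5\tau$. If $N\ge2$, it is at most $8\pi(N-1)<2\pi\tau$. ∎

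Lemmas 8 and 14–16 give the following theorem.

**Theorem 17.** *Let $0<r<1$, and consider cospherical ends.*

*(a) Every path of length at most $\pi r$ is spherical. In particular, $\ell_3=\ell_S$ whenever $\ell_3\le\pi r$.*

*(b) For every $\varepsilon>0$, there are ends with $\ell_3<\pi r+\varepsilon$ and $\ell_3<\ell_S$.*

*(c) We always have $\ell_S\le2\pi\ell_3$. For U-turns of width $d\uparrow2\arcsin r$, the ratio $\ell_S/\ell_3$ tends to $2$ if $r=1/\sqrt2$, and to $3$ if $r>1/\sqrt2$.*

*Remark 3.* For the pitch spheres $r=M_2/\sqrt{M_1^2+M_2^2}$, and for the yaw spheres $r=M_1/\sqrt{M_1^2+M_2^2}$. Every vehicle with $M_1\ne M_2$ therefore has a pair of spheres with $r>1/\sqrt2$. Both the four-turn portions and the limiting factor $3$ arise for every such vehicle.

## VII. Conclusion

For every ratio of the pitch and yaw bounds, a spherical portion of a shortest 3D path is of type $CGC$, $CCC$ or $CCCC$, possibly degenerate. The longer sequences needed on the sphere as $r\to1$, and the candidate $CC_\pi C$, can always be shortened in space. Between configurations on the same sphere, the spherical and spatial problems agree up to the length of half a turning circle, and they can differ immediately beyond it.

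Two questions remain open. We have not described the exact set of final configurations whose shortest path is spherical. Also, for $r>1/\sqrt2$, we know only that the supremum of $\ell_S/\ell_3$ lies between $3$ and $2\pi$.

## Appendix

### A. Duration of the shortcut in Lemma 6, Case 2.3

Put $\phi=\arcsin(cf)$. Phase 1 lasts $\phi/c$. Phase 2 starts with $k/x=c\tan\phi$, so it lasts
$$\frac\pi2-\arctan(c\tan\phi)\le\frac\pi2-c\phi.$$
Since $f<1$, we have $\phi\le\tan\phi\le cf/r$. The first two phases thus last at most $\pi/2+r^2\phi/c\le\pi/2+f$.

Let $x_0>0$ be the value of $x$ between phases 3 and 4. At that time, $k$ equals $k_-=m-g\eta$ for phase 3 and $k_+=\eta-gm$ for phase 4. Phase 3 lasts $\pi/2+\arctan(k_-/x_0)$.

At the end of phase 4, $k=\xi-gm$. By (8), the vector $(k,x)$ is then $(gm,q)$ rotated through $\beta$. Its polar angle is therefore at least $3\beta/2$, and it is less than $\pi$ because $x>0$. Hence phase 4 lasts at most $\pi/2-3\beta/2-\arctan(k_+/x_0)$.

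The total duration is at most
$$\frac{3\pi}2-\frac{3\beta}2+f-B,\qquad B=\arctan\frac{k_+}{x_0}-\arctan\frac{k_-}{x_0}.$$
It remains to prove $f-B\le6M_1^2$. Note that $k_+>0$ and $k_+-k_-=2r^2(\eta-m)>0$, so $B>0$. Also, since $1+\zeta>\xi$,
$$1-\zeta=\frac{M_1^2(\xi^2-1)}{1+\zeta}\le M_1^2\Big(\xi-\frac1\xi\Big).\tag{13}$$

*If $c^2\ge1/9$,* then $M_1^2\ge1/8$ and $\xi<14/9$. So (13) gives $1-\zeta<M_1^2$, and
$$f=(\xi-1)+(1-\zeta)<\tfrac59+M_1^2<6M_1^2.$$

*If $c^2<1/9$,* we estimate $B$. The Cauchy–Schwarz inequality and (7) give $x_0^2+k_\pm^2\le1$. Hence $\arctan(|k_\pm|/x_0)\ge|k_\pm|$. When $k_-\le0$, this yields $B\ge k_+-k_-$.

When $k_->0$, we have $\eta<m/g<9/7$ and $0<\eta-m<2c^2\eta<2/7$. Therefore
$$1-x_0^2=(\eta-m)^2+4c^2m\eta<\tfrac4{49}+\tfrac47<\tfrac34.$$
Thus $x_0>1/2$. Since $k_-\le1-g=2c^2$, we get $\arctan(k_-/x_0)\le2k_-\le k_-+2c^2$.

In either case, $B\ge2r^2(\eta-1)-2c^2$. Using $\xi<2$ and (13), we conclude that
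$$f-B\le c^2(\xi-1)+(1+r^2)(1-\zeta)+2c^2\le M_1^2+3M_1^2+2M_1^2.\qquad∎$$

### B. Proof of Lemma 9

We first record two formulas. Mark the junction frame of an $LR$ path by a star, and let $\vartheta$ be the time to the junction. By (4), on both turns,
$$\begin{gathered}T^*\cdot T=\cos\vartheta,\quad Y^*\cdot T=-c\sin\vartheta,\quad T^*\cdot U=-ur\sin\vartheta,\\ Y^*\cdot Y=r^2+c^2\cos\vartheta,\quad Y^*\cdot U=urc(1-\cos\vartheta).\end{gathered}\tag{14}$$
Next, suppose the controls of a path of bounded duration change by $(\delta u,\delta v)$, with $L^1$ norm $\Delta$. By variation of constants, the final frame turns by the rotation vector
$$\int(c\,\delta u\,U+r\,\delta v\,Y)\,dt+O(\Delta^2).\tag{15}$$

*Step 1: the path $L_\pi R_{\gamma_0}$.* Let a competitor have duration $\tau\le\pi+\gamma_0$. The ends are distinct, so $\tau>0$. The angle between its tangent and $T^*$ is 1-Lipschitz, starts at $\pi$ and ends at $\gamma_0$. It is thus at least $\max\{\pi-t,\gamma_0-\tau+t\}$. Hence
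$$\int_0^\tau T^*\cdot T\,dt\le\sin\gamma_0-2\sin\frac{\pi+\gamma_0-\tau}2.$$
The prescribed displacement makes the left side equal to $\sin\gamma_0$. So $\tau=\pi+\gamma_0$ and equality holds throughout. The tangent therefore runs at unit speed along a meridian from $-T^*$ to $T^*$, and then along a second meridian.

Let $e_1,e_2$ be the points where these meridians cross the equator. The displacement orthogonal to $T^*$ is $r(2e_1+(1-\cos\gamma_0)e_2)$. If $\gamma_0=\pi/2$, the final tangent fixes $e_2$, and the displacement then fixes $e_1$.

If $\gamma_0=\pi$, the displacement is nonzero and fixes the pair $e_1,e_2$ up to order. Each half circle acts on $Y,U$ by the reflection that reverses $e_i$. The two reflections do not commute, because $e_1\cdot e_2=-g\notin\{0,\pm1\}$. So the final frame fixes the order.

The tangent determines the rest of the path. Hence the competitor is $L_\pi R_{\gamma_0}$.

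*Step 2: nearby angles.* Suppose the lemma fails along a sequence $(\alpha,\gamma)\to(\pi,\gamma_0)$. Choose competitors $\Gamma\ne L_\alpha R_\gamma$ of duration $\tau\le\alpha+\gamma$. By compactness and Step 1, their controls converge in $L^1$ to those of $L_\pi R_{\gamma_0}$.

Choose $t^*$ such that $\int_0^{t^*}(1-u)=\int_{t^*}^\tau(1+u)$. Then $t^*\to\pi$. Put $w=1-u$ before $t^*$ and $w=1+u$ after it, and define
$$\nu=1-v,\qquad \vartheta=|t-t^*|,\qquad \Delta=\int(w+\nu)\,dt\to0.$$
Stars now denote the frame of $\Gamma$ at $t^*$. Bars denote the path $L_{t^*}R_{\tau-t^*}$ with this junction frame. The frames of the two paths differ by $O(\Delta)$.

Compare the net rotations of $\Gamma$ and $L_\alpha R_\gamma$ with that of the barred path. Since $a_L^*$ and $a_R^*$ are independent, (15) shows that $\alpha-t^*$ and $\gamma-\tau+t^*$ are $O(\Delta)$. In particular $\Delta>0$. Moreover,
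$$(\alpha-t^*)a_L^*-(\gamma-\tau+t^*)a_R^*=-\int(c\bar u\,w\bar U+r\nu\bar Y)\,dt+O(\Delta^2).$$
Take the inner product with $Y^*$. By (3) and (14), $\int\nu\cos\vartheta=O(\Delta^2)$, and so
$$0\ge\tau-\alpha-\gamma=c^2\int w(1-\cos\vartheta)+r^2\int\nu+O(\Delta^2).$$
Since $\vartheta\le\pi+o(1)$, this and the Cauchy–Schwarz inequality give
$$\int w=\Delta+O(\Delta^2),\qquad \int w\vartheta^2=O(\Delta^2),\qquad \int w\vartheta=O(\Delta^{3/2}).\tag{16}$$

Put $W=\int wT\,dt$. By (2) and (3),
$$a_L(0)-a_R(\tau)=2rY^*-rcW.$$
This vector has length $2r$, because $\Gamma$ has the ends of an $LR$ path. We obtain the exact identity
$$4\,Y^*\cdot W=c|W|^2.\tag{17}$$
Integrating (1) from $t^*$ and using (14) gives
$$Y^*\cdot T(t)=-c\sin\vartheta+c\,\Big|\int_{t^*}^tw\Big|+O(\Delta\vartheta).$$
The function $w$ has equal mass on the two sides of $t^*$. With (16), it follows that
$$Y^*\cdot W=-c\int w\sin\vartheta+\frac c4\Delta^2+o(\Delta^2),\qquad |W|^2=\Delta^2+o(\Delta^2).$$
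So (17) implies $\int w\sin\vartheta=o(\Delta^2)$.

On the set $\vartheta>\pi/2$, the mass of $w$ is $O(\Delta^2)$ and $\sin\vartheta\ge-o(1)$. On the set $\vartheta\le\pi/2$, its mass is $(1+o(1))\Delta$. There $w\le2$ and $\sin\vartheta\ge2\vartheta/\pi$. Hence
$$\int w\sin\vartheta\ge(1+o(1))\frac{\Delta^2}{4\pi},$$
a contradiction. ∎

### C. Proof of Lemma 10

We may assume that all paths have the same initial configuration. Write $\Gamma=\Gamma_j$, let $\tau$ be its duration, and put $\nu=1-v$ and $\varepsilon=\int\nu$. Then $\varepsilon>0$ and $\varepsilon\to0$.

Bars denote the limit path $L_\alpha R_\gamma$, with its last turn prolonged if necessary. Let $T^*$ be its junction tangent and $a_L,a_R$ the axes of its two turns. These axes span the plane orthogonal to $T^*$. Since $\alpha>\pi$, (14) provides intervals $I_+,I_-\subset(0,\alpha)$ on which $T^*\cdot\bar U$ is positive and negative, respectively.

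For small $b=(b_1,b_2,b_3)$, modify $\Gamma$ in three ways.

1. Set $v=1$.
2. Multiply $u$ on $I_\pm$ by $1-b_3^\pm$, where $b_3^\pm=\max(\pm b_3,0)$.
3. Stretch time by $1+b_1$ on $[0,\alpha]$ and by $1+b_2$ on $[\alpha,\tau]$.

The result is an admissible spherical path. As in (15), its final frame differs from that of $\Gamma$ by the rotation vector
$$F(b)=r\int\nu\bar Y+\Lambda(b)+o(\varepsilon+|b|),$$
where
$$\Lambda(b)=b_1\alpha\,a_L-b_2\gamma\,a_R-cb_3^+\int_{I_+}\bar U-cb_3^-\int_{I_-}\bar U.$$
The map $F$ is continuous, and the error is uniform for $|b|=O(\varepsilon)$. The $T^*$ component of $\Lambda$ is a strictly decreasing, piecewise linear function of $b_3$ alone. So $\Lambda$ has a Lipschitz inverse.

Let $\varepsilon_1,\varepsilon_2$ and $S_1,S_2$ be the integrals of $\nu$ and $\nu\bar T$ over the two turns. By (3), $S_1+S_2=o(\varepsilon)$. Also $S_1\perp a_L$ and $S_2\perp a_R$. Hence, for some $\sigma=O(\varepsilon)$,
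$$S_1=\sigma T^*+o(\varepsilon),\qquad S_2=-\sigma T^*+o(\varepsilon).$$
By (4), $\bar Y=ra_L+c\,a_L\times\bar T$ on the first turn and $\bar Y=-ra_R+c\,a_R\times\bar T$ on the second. Since $c(a_L-a_R)\times T^*=-r(a_L+a_R)$, we obtain
$$r\int\nu\bar Y=r^2(\varepsilon_1-\sigma)a_L-r^2(\varepsilon_2+\sigma)a_R+o(\varepsilon).$$
Therefore $F(b)=\Lambda(b)-\Lambda(b^0)+o(\varepsilon)$ for $|b|=O(\varepsilon)$, where
$$b^0=\Big(-\frac{r^2(\varepsilon_1-\sigma)}\alpha,\ -\frac{r^2(\varepsilon_2+\sigma)}\gamma,\ 0\Big).$$

For large $j$, the map $b\mapsto\Lambda^{-1}(\Lambda(b)-F(b))$ sends the ball $|b-b^0|\le\varepsilon$ into a concentric ball of radius $o(\varepsilon)$. Brouwer's theorem gives a zero $b=b^0+o(\varepsilon)$ of $F$.

The corresponding spherical path has the same final frame and center as $\Gamma$, and hence the same final position. Its duration differs from $\tau$ by
$$b_1\alpha+b_2(\tau-\alpha)=-r^2\varepsilon+o(\varepsilon)<0.\qquad∎$$
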